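\documentclass[leqno,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\UP}{{\sf P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\\}

\title{An integral test for oracle estimation by a fixed reparameterization for sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reparameterization for sparsity writes the parameter as $\theta=\phi(\beta)$, penalizes $\lambda\|\beta\|_1$, and tunes only $\lambda$. We consider support-preserving homeomorphisms $\phi$ that are symmetric in the coordinates and the same for all sample sizes $n$ and dimensions $p_n\ge n$. We ask when the global minimizer can recover the support and lie within Euclidean distance $o_{\UP}(n^{-1/2})$ of the oracle estimator, uniformly over $s_n$-sparse signals whose nonzero entries have size between $b_n$ and $1$. The answer is an integral test. For regularly varying sequences, with $b_n$ a large multiple of the optimal level $\sqrt{(\log p_n)/n}$ and decaying polynomially, a coordinate-separable map with this property exists if and only if
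\[
\sum_n \frac{1}{n\sqrt{s_n\log p_n}}=\infty .
\]
It can then be taken $C^\infty$. If the series converges, every separable map fails, even with a data-driven $\lambda$. With deterministic $\lambda$, maps that couple the coordinates remove the factor $s_n$ from the test and gain nothing more. The results hold under regularity conditions that we verify for Gaussian linear regression with sparse eigenvalues bounded above and below, and for a Cox model with random sign covariates and bounded sparsity.
\end{abstract}

\section{Introduction}
Penalized $M$-estimators select variables by making small coefficients expensive, and they avoid bias by making the penalty flat at large coefficients. The boundary between small and large is of order $\tau=\sqrt{(\log p)/n}$, the information-theoretic limit for support recovery \cite{Wai}. SCAD \cite{FL}, MCP \cite{Zha} and related penalties can match the oracle estimator at signals of this order \cite{Zha,ZZ}. They do so by changing shape with $n$. The same device appears in smooth surrogates of the $\ell_0$ penalty \cite{DHL} and in the reparameterization of \cite{Su}.

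Nishiyama \cite{Nis} proposes to tune nothing but the multiplier of an $\ell_1$ penalty, placed behind a smooth map (RePS) with fixed structural constants. He argues, for local minimizers near the truth, that any $0<\lambda\ll n^{-1/2}$ gives oracle behavior in linear and Cox models, whatever the dimension. Hadamard parameterizations with weight decay \cite{Hof,Kol,Xu} also have a fixed shape. We ask how much the best possible fixed map can achieve.

Earlier work gives sufficient conditions, for bridge penalties \cite{KF,HHM,ZZ} and for general folded-concave penalties \cite{FLv}. The lower bounds known to us concern other obstacles: convexity \cite{Bel}, bad local minima of separable penalties on ill-conditioned designs \cite{ZWJ}, and signals too weak to be selected \cite{LP}. The obstacle found here is present for non-convex and non-separable penalties, well-conditioned designs and detectable signals.

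Under Assumptions \ref{A1} and \ref{A2} below, and for a minimal signal $b_n$ that is at least a large multiple of $\tau$, we obtain the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{An Exact Criterion:} For $b_n\to0$, some fixed separable map makes the global minimizer uniformly equivalent to the oracle if and only if an explicit integral diverges (Theorem \ref{main}). The lower bound needs no smoothness or concavity, and it allows a data-driven $\lambda$.
\item \textbf{The Value of Coupling:} RePS couples its coordinates through one global statistic. With deterministic $\lambda$, a continuous map of this kind removes the sparsity $s_n$ from the criterion, and no fixed map does better. The gain in signal strength can be a power of $n$ (Example \ref{ex poly}).
\item \textbf{Limits for RePS, and a Replacement:} With deterministic $\lambda$, the global RePS minimizer needs $b_n\gtrsim(\log p)^{7/6}/\sqrt n$. The map $\beta\mapsto\beta e^{-1/|\beta|}$ reaches the optimal order when $s_n\log p=o(\log^2n)$. Even for signals bounded away from zero, no fixed map with deterministic $\lambda$ works unless $\log p=o(\sqrt n)$.
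\end{itemize}

The mechanism is easiest to see for a concave separable penalty $\lambda\sum_j\rho(|\theta_j|)$. Excluding noise variables requires $\lambda\rho(\tau)\gtrsim\tau^2$. Negligible bias requires $\lambda\rho'(b_n)\ll(ns_n)^{-1/2}$, which is familiar as a sufficient condition \cite{FLv}. Eliminating $\lambda$ bounds $\rho'/\rho$. Since one function $\rho$ must serve every $n$, this bound holds at every small scale, and Gronwall's argument decides whether $\rho$ can start from zero.

\section{Framework and definitions}

\subsection{High-dimensional $M$-estimation}
Let $1\le s_n\le n\le p_n$ and $\tau_n=\sqrt{(\log p_n)/n}\to0$. We often omit the index $n$. The loss $\ell:\RR^p\to[0,\infty)$ is random, convex and $C^2$; in the notation of \cite{Nis}, $\ell(\theta)=n^{-1}\mathcal L_n(X\theta)$. The true parameter $\theta^*$ has support $\cS$. The {\em oracle estimator} $z$ minimizes $\ell$ among vectors supported in $\cS$.

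\begin{assumption}[Regularity of the loss]\label{A1}
There are constants $0<\kappa\le1\le K$ and integers $m=m_n$ with $m/(s\log n)\to\infty$ for which the following holds. With probability tending to one, uniformly over $|\cS|\le s$ and $\|\theta^*\|_\infty\le1$, the oracle estimator exists uniquely, and:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $\partial_j^2\ell\le K$ for all $j$, and $\nabla^2_{\cS\cS}\ell\preceq KI$, everywhere on $\RR^p$.
\item[(ii)] $\|z-\theta^*\|_\infty\le K\tau$, $\|\nabla\ell(z)\|_\infty\le K\tau$ and $\min_{j\notin\cS}\partial_j\ell(z)\le-\kappa\tau$.
\item[(iii)] $\ell(z+h)\ge\ell(z)+\nabla\ell(z)^\top h+\kappa\|h\|_2^2$ whenever $\|h\|_0\le m$ and $\ell(z+h)\le\ell(z)+m\tau^2$.
\item[(iv)] $\ell(0)\le n$, and $\ell(\theta)\ge\ell(z)-K\tau^2(\|\theta\|_0+s)$ whenever $\|\theta\|_1\le n^5$.
\end{itemize}
\end{assumption}

\begin{assumption}[Oracle error]\label{A2}
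Uniformly over one-sparse $\theta^*$ with $\|\theta^*\|_\infty\le1$, we have $\|z-\theta^*\|_2=O_{\UP}(n^{-1/2})$. Moreover, either $s_n$ is bounded, or the law of $z-\theta^*$ depends on $\theta^*$ only through $\cS$.
\end{assumption}

Both assumptions are verified in Section \ref{applications}. Throughout, we put
\[
a=2K^2/\kappa,\qquad B=3200\,a/\kappa .
\]
The letters $c,C$ denote positive constants independent of $n$.

\subsection{Fixed reparameterizations and their penalties}
If $\hat\beta$ minimizes $\ell(\phi(\beta))+\lambda\|\beta\|_1$, then $\hat\theta=\phi(\hat\beta)$ minimizes
\begin{equation}\label{objective}
\ell(\theta)+\lambda R(\theta),\qquad R(\theta)=\inf\{\|\beta\|_1:\phi(\beta)=\theta\}.
\end{equation}
We call $\hat\theta$ {\em stable} if (\ref{objective}) cannot be lowered by changing one coordinate of $\hat\theta$ by at most $\tau$. Global minimizers and coordinatewise minimizers are stable.

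A {\em fixed map} is a family of support-preserving homeomorphisms $\phi:\RR^p\to\RR^p$, $p\ge1$, that commute with permuting coordinates and with appending zero coordinates. For such a map,
\[
R(te_j)=\rho(t)\qquad(t\ge0),
\]
where the {\em profile} $\rho$ is continuous, strictly increasing, zero at zero, and independent of $j$ and $p$. A fixed map is {\em separable} if $\phi(\beta)_j=\varphi(\beta_j)$. We treat two cases together:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(S)] The map, and hence $R$, is separable, and $\lambda\ge0$ may depend on the data. Put $\bar s_n=s_n$.
\item[(C)] The map may couple the coordinates, and $\lambda\ge0$ is deterministic. Put $\bar s_n=1$.
\end{itemize}

\subsection{Target of inference}
For a signal level $b=b_n$, let
\[
\Theta_n=\{\theta^*:\ |\cS|\le s,\ \ b\le|\theta_j^*|\le1\text{ for }j\in\cS\}.
\]
This set contains $0$. Writing $\hat\cS$ for the support of $\hat\theta$, define
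\[
q_n(A)=\inf_{\theta^*\in\Theta_n}\UP_{\theta^*}\big(\hat\cS=\cS,\ \sqrt n\|\hat\theta-z\|_2\le A\big).
\]
We say that $\hat\theta$ is {\em oracle equivalent} if $q_n(A)\to1$ for every $A>0$. This is the uniform version of the property in \cite[Theorem 9]{Nis}. It transfers the limit law of every normalized linear contrast from $z$ to $\hat\theta$. Our criterion uses
\begin{equation}\label{w}
w_n=\frac{1}{\tau_n^2\sqrt{n\bar s_n}}=\frac{\sqrt{n/\bar s_n}}{\log p_n},
\qquad
w(t)=\inf\{w_n:\ b_n\le t\}.
\end{equation}
When $b_n\to0$, the function $w$ is finite and nonincreasing on $(0,\infty)$.

\section{Growth of the induced penalty}
The next lemma allows the penalty to depend on $n$.

\begin{lemma}[Growth bound]\label{growth}
Let Assumptions \ref{A1} and \ref{A2} hold, with $B\tau\le b\le1/8$ for large $n$. Suppose $R_n(te_j)=\rho_n(t)$ for all $j$ and $t\ge0$, where $\rho_n$ is finite and nondecreasing and $\rho_n(0)=0$. Let $\hat\theta$ be stable for $\ell+\lambda R_n$, in case (S) or (C). If $\liminf_nq_n(A)>0$ for some $A$, then for all large $n$ we have $\rho_n(\tau)>0$ and
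\begin{equation}\label{growth bound}
\rho_n(2t)-\rho_n(t)\le C\,t\,w_n\,\rho_n(\tau)\qquad(2b\le t\le1/4).
\end{equation}
\end{lemma}

\begin{proof}
Fix a large $n$ and write $\rho=\rho_n$. We use only those $\theta^*\in\Theta_n$ with nonnegative entries and $|\cS|\le\bar s$. Call an outcome {\em good} if the event in $q_n(A)$ and the conclusions of Assumption \ref{A1} both hold. Good outcomes have probability at least some $\alpha>0$ that is independent of $n$ and $\theta^*$. The Hessian is positive semidefinite, so Assumption \ref{A1}(i) and $\nabla_\cS\ell(z)=0$ give, on a good outcome,
\begin{equation}\label{gradient}
\|\nabla_\cS\ell(\hat\theta)\|_2\le KA/\sqrt n,\qquad
\|\nabla\ell(\hat\theta)-\nabla\ell(z)\|_\infty\le KA/\sqrt n .
\end{equation}
Note that $n^{-1/2}=o(\tau)$. In particular, $\hat\theta_j>0$ for $j\in\cS$.

\step{Step 1: A Lower Bound on the Multiplier.}
On a good outcome, Assumption \ref{A1}(ii) and (\ref{gradient}) provide $j\notin\cS$ with $\partial_j\ell(\hat\theta)\le-\kappa\tau/2$. Moving this coordinate from $0$ to $\kappa\tau/(2K)$ lowers the loss by at least $\kappa^2\tau^2/(8K)$. In case (S), the penalty rises by at most $\lambda\rho(\tau)$. Stability gives $\rho(\tau)>0$ and
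\[
\lambda\ge\lambda_-:=\frac{\kappa^2\tau^2}{8K\rho(\tau)} .
\]
In case (C) we apply this argument under $\theta^*=0$, where $\hat\theta=0$. The bound then holds on every outcome, because $\lambda$ is deterministic.

\step{Step 2: The Values Taken by the Estimator.}
Let $\mathcal P$ be the deterministic set of all pairs $(\hat\theta_j,\partial_j\ell(\hat\theta))$, $j\in\cS$, that occur on a good outcome for one of our parameters $\theta^*$. Let $(u,g)\in\mathcal P$ and $v\ge0$ with $|u-v|\le\tau$. Then
\begin{equation}\label{one step}
\lambda_-\{\rho(u)-\rho(v)\}\le|g|\,|u-v|+\tfrac K2(u-v)^2 .
\end{equation}
This is trivial if $\rho(u)\le\rho(v)$. Otherwise it follows from stability and $\lambda\ge\lambda_-$, since replacing $u$ by $v$ changes $R_n$ by $\rho(v)-\rho(u)$. The latter holds by separability in case (S), and because $\hat\theta$ is one-sparse in case (C).

Define the $1$-Lipschitz function
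\[
d(x)=\inf_{(u,g)\in\mathcal P}\{|u-x|+|g|/K\}.
\]
By (\ref{gradient}), every good outcome satisfies
\begin{equation}\label{sum d}
\sum_{j\in\cS}d(z_j)^2\le4A^2/n .
\end{equation}
Under $\theta^*=xe_1$ with $x\in[b,1]$, Assumption \ref{A2} provides a good outcome with $|z_1-x|\le C/\sqrt n$. Therefore
\begin{equation}\label{sup d}
\sup_{[b,1]}d\le C/\sqrt n .
\end{equation}

\step{Step 3: Averaging over Signals.}
Put $I=[3t/4,3t]$ and $\delta=(n\bar s)^{-1/2}$. We claim that
\begin{equation}\label{int d}
\int_Id(x)\,dx\le Ct\delta .
\end{equation}
For bounded $\bar s$ this follows from (\ref{sup d}). Otherwise we are in case (S), and the second alternative of Assumption \ref{A2} holds. Take $\cS=\{1,\dots,s\}$ and draw the $\theta_j^*$, $j\in\cS$, independently and uniformly from $J=[t/2,4t]\subset[b,1]$. Then $\zeta=z-\theta^*$ is independent of $\theta^*$.

Condition on any $\zeta$ with $\|\zeta\|_\infty\le t/4$. Since $I-\zeta_j\subset J$, the variables $Y_j=d(z_j)^21\{z_j\in I\}$ are i.i.d.\ with mean $\mu=|J|^{-1}\int_Id^2$. They lie in $[0,C/n]$ by (\ref{sup d}). If $\mu>0$, Chebyshev's inequality gives
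\[
\UP\Big(\sum_jY_j\le s\mu/2\ \Big|\ \zeta\Big)\le\frac{4C}{ns\mu}.
\]
With probability at least $\alpha$, both (\ref{sum d}) and $\|\zeta\|_\infty\le K\tau\le t/4$ hold. Hence $ns\mu\le\max(8A^2,4C/\alpha)$, and the Cauchy--Schwarz inequality yields (\ref{int d}).

\step{Step 4: Chaining across Samples.}
Let $D=d+\delta$. By (\ref{sup d}), $D\le\tau/4\le t/4$ on $I$. Define
\[
x_0=3t/4,\qquad D_i=D(x_i),\qquad x_{i+1}=x_i+D_i/2,
\]
and stop at the first $N$ with $x_N\ge5t/2$. All these points lie in $I$. Choose $(u_i,g_i)\in\mathcal P$ with $|u_i-x_i|+|g_i|/K\le D_i$. Different pairs may come from different samples. Then $u_0\le t$ and $u_N\ge2t$. Since $D$ is $1$-Lipschitz,
\[
|u_{i+1}-u_i|\le3D_i\le\tau,\qquad|g_{i+1}|\le\tfrac32KD_i,\qquad\int_{x_i}^{x_{i+1}}D\ge D_i^2/4 .
\]
By (\ref{one step}), $\lambda_-\{\rho(u_{i+1})-\rho(u_i)\}\le9KD_i^2$. Summing and using (\ref{int d}), we obtain
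\[
\lambda_-\{\rho(2t)-\rho(t)\}\le36K\int_ID\le Ct\delta .
\]
As $\delta/\tau^2=w_n$, this is (\ref{growth bound}).
\end{proof}

\section{Construction of the maps}
We first record sufficient conditions on the whole penalty $V=\lambda R$. The comparison in their proof is of the kind used for $\ell_0$-like penalties in \cite{ZZ}.

\begin{lemma}[Sufficient conditions]\label{sufficient}
Let Assumption \ref{A1} hold and $b\ge B\tau$. Let $V=V_n$ be a continuous function of $(|\theta_1|,\dots,|\theta_p|)$, nondecreasing in each argument, with $V(0)=0$. Suppose that for large $n$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If $\theta_j=0$ and $V(\theta+te_j)\le n$, then $V(\theta+te_j)-V(\theta)\ge a\tau^2\min(1,n^2|t|)$.
\item[(b)] If $\theta_j=0$, then $V(\theta+te_j)-V(\theta)\le100\,a\tau\max(\tau,|t|)$.
\item[(c)] If $\theta,\theta'$ have the same support, of size at most $s$, and all their nonzero entries have modulus at least $b/4$, then $|V(\theta)-V(\theta')|\le\epsilon_nn^{-1/2}\|\theta-\theta'\|_2$, where $\epsilon_n\to0$.
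\item[(d)] $V(\theta)\le Cs\tau^2\log n$ if $\|\theta\|_0\le s$ and $\|\theta\|_\infty\le2$; and $V(\theta)>n$ if $\|\theta\|_1>n^5$.
\end{itemize}
Then every global minimizer $\hat\theta$ of $\ell+V$ is oracle equivalent.
\end{lemma}

\begin{proof}
We work on the event of Assumption \ref{A1}. A minimizer exists by (d). It satisfies $\ell(\hat\theta)+V(\hat\theta)\le\ell(0)\le n$, so $\|\hat\theta\|_1\le n^5$.

\step{Step 1: Sparsity of the Minimizer.}
From $\ell\ge0$ and $\partial_j^2\ell\le K$ we get $|\partial_j\ell(\hat\theta)|\le\sqrt{2Kn}$. If $0<|\hat\theta_j|\le n^{-2}$, deleting this coordinate raises the loss by at most $(\sqrt{2Kn}+K)|\hat\theta_j|$. By (a), it lowers $V$ by at least $an|\hat\theta_j|$, a contradiction. Thus every nonzero coordinate exceeds $n^{-2}$ in modulus, and each successive deletion lowers $V$ by at least $a\tau^2$. Comparison with $z$ gives
\[
a\tau^2|\hat\cS|\le V(\hat\theta)\le V(z)+\ell(z)-\ell(\hat\theta)\le Cs\tau^2\log n+K\tau^2(|\hat\cS|+s).
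\]
Since $a\ge2K$, the vector $h=\hat\theta-z$ is $m$-sparse for large $n$. Also $\ell(\hat\theta)\le\ell(z)+V(z)\le\ell(z)+m\tau^2$. With $F=\hat\cS\setminus\cS$, Assumption \ref{A1}(ii) and (iii) now yield
\begin{equation}\label{loss side}
\ell(\hat\theta)-\ell(z)\ge\kappa\|h\|_2^2-K\tau\sum_{j\in F}|h_j|\ge\tfrac34\kappa\|h\|_2^2-\tfrac12a\tau^2|F| .
\end{equation}

\step{Step 2: Comparison of the Penalties.}
For $j\in\cS$ we have $|z_j|\ge b/2$. Let $T=\{j\in\cS:|\hat\theta_j|<|z_j|/2\}$, so that $|h_j|\ge|z_j|/2\ge b/4$ on $T$. Form $\tilde\theta$ from $\hat\theta$ by deleting the coordinates in $F$ and replacing those in $T$ by $z_j$. By Step 1, monotonicity and (b),
\[
V(\tilde\theta)\le V(\hat\theta)-a\tau^2|F|+100\,a\tau\sum_{j\in T}|z_j|
\le V(\hat\theta)-a\tau^2|F|+\frac{800\,a\tau}{b}\|h\|_2^2 .
\]
Here $800a\tau/b\le\kappa/4$. By (c), $V(z)\le V(\tilde\theta)+\epsilon_nn^{-1/2}\|h\|_2$. Combining these bounds with (\ref{loss side}) and the minimality of $\hat\theta$ gives
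\[
\tfrac12\kappa\|h\|_2^2+\tfrac12a\tau^2|F|\le\epsilon_nn^{-1/2}\|h\|_2 .
\]
Hence $\sqrt n\|h\|_2\le2\epsilon_n/\kappa$ and $|F|=o(1)$. For large $n$ it follows that $\hat\cS=\cS$.
\end{proof}

\begin{remark}[Shapes that vary with $n$]\label{varying}
The penalty $a\tau^2\sum_j\min(1,n^2|\theta_j|)+n^{-3}\|\theta\|_1$ always satisfies (a)--(d). Under Assumption \ref{A1}, the level $b=B\tau$ is therefore attainable as soon as the shape may depend on $n$.
\end{remark}

\begin{lemma}[A single map for all sample sizes]\label{construction}
Let $B\tau_n\le b_n\to0$ and $\int_0^1w=\infty$, in case (S) or (C). Then there are a fixed map, separable in case (S), and deterministic $\lambda_n=o(n^{-1/2})$ such that $V=\lambda_nR$ meets the conditions of Lemma \ref{sufficient}. In case (S), suppose also that
\begin{equation}\label{smoothness}
\lim_{t\downarrow0}t^{1-\epsilon}w(t)=\infty\quad\text{for every }\epsilon>0 .
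\end{equation}
Then $\varphi$ can be taken $C^\infty$, with all derivatives vanishing at $0$.
\end{lemma}

\begin{proof}
If $w_n$ had a bounded subsequence, $w$ would be bounded. Hence $w_n\to\infty$. The function $\omega(t)=w(4t)$ is thus nonincreasing and bounded away from zero. It satisfies $\int_0^1\omega=\infty$ and $\omega(b_n/4)\le w_n$.

\step{Step 1: Building Blocks.}
For any $\eta,\epsilon\in(0,1)$ there is a continuous concave $f$ on $[0,\infty)$ with $f(0)=0$ and
\begin{equation}\label{block}
f(\eta)\ge\tfrac12,\quad f(1)\le1,\quad\inf f'>0,\quad f'\le\epsilon\omega,\quad\lim_{t\downarrow0}\frac{f'(t)}{\omega(t)}=0 .
\end{equation}
Here $f'$ denotes a nonincreasing version of the derivative. Indeed, put $W_H(t)=\int_0^t\min(\omega,H)$ and $f=\frac34W_H/W_H(1)$. As $H\to\infty$, $W_H(1)\to\infty$ while $W_H(1)-W_H(\eta)\le\omega(\eta)$. So any large $H$ works.

We choose integers $N_1<N_2<\cdots$ and blocks $f_1,f_2,\dots$ recursively. Given those with index $l<i$, take $N_i\ge\exp(2^i)$ so large that
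\begin{equation}\label{old blocks}
\sum_{l<i}f_l(\tau_n)\le2^{-i},\qquad\sum_{l<i}N_lf_l'(b_n/4)\le8^{-i}w_n\qquad(n>N_i).
\end{equation}
This is possible by continuity and the last condition in (\ref{block}). Then take $f_i$ with $\eta=N_i^{-2}$ and $\epsilon=8^{-i}/N_i$. For $M\ge0$ define
\[
\rho(t;M)=\sum_{l\ge1}\frac{2^{-l}f_l(t)}{1+M/N_l^2}.
\]
This function is jointly continuous. In $t$ it is concave and increases strictly from $0$ to $\infty$.

For $N_i<n\le N_{i+1}$, set
\[
\lambda_n=2^{i+4}a\tau_n^2 .
\]
Then $1/n\le\lambda_n\le16a\tau^2\log n$. For large $n$ we have
\begin{align}
\rho(t;M)&\ge2^{-i-3}\min(1,n^2t)\qquad(M\le n^2),\label{lower}\\
\rho(t;M)&\le3\cdot2^{-i}\max(1,t/\tau),\label{upper}\\
\sum_{l\ge1}N_lf_l'(b/4)&\le3\cdot8^{-i}w_n .\label{slope}
\end{align}
For (\ref{lower}), keep only the term $l=i+1$ and use concavity. For (\ref{upper}) and (\ref{slope}), use (\ref{old blocks}) for $l<i$ and (\ref{block}) for $l\ge i$; concavity reduces (\ref{upper}) to $t=\tau$. As $\inf f_1'>0$, (\ref{slope}) implies $8^i\le Cw_n$. Hence $\lambda_n\le C4^{-i}\tau^2w_n=o(n^{-1/2})$.

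\step{Step 2: The Separable Map.}
Let $\varphi$ be the odd extension of the inverse of $\rho(\cdot\,;0)$, so that $R(\theta)=\sum_j\rho(|\theta_j|;0)$. Condition (a) follows from (\ref{lower}). Condition (b), with $48$ in place of $100$, follows from (\ref{upper}). By (\ref{slope}), the Lipschitz constant in (c) is at most
\[
3\cdot8^{-i}w_n\lambda_n\sqrt s=48a\,4^{-i}n^{-1/2}.
\]
Condition (d) follows from $\rho(2;0)\le2$ and $\rho(t;0)\ge ct$.

\step{Step 3: The Coupled Map.}
In case (C), define $\theta=\phi(\beta)$ by
\begin{equation}\label{coupled}
\operatorname{sgn}\theta_j=\operatorname{sgn}\beta_j,\qquad\rho\big(|\theta_j|;\|\beta\|_1\big)=|\beta_j| .
\end{equation}
For given $\theta$, the equation $M=\sum_j\rho(|\theta_j|;M)$ has a nonincreasing right side. It therefore has a unique solution, which is continuous in $\theta$ and nondecreasing in each $|\theta_j|$. Consequently $\phi$ is a fixed map, and this solution is $R(\theta)$.

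Suppose $|\theta_j'|\ge|\theta_j|$ for all $j$, and $\theta'\neq0$. Put $M=R(\theta)$, $M'=R(\theta')$ and
\[
\Delta=\sum_j\{\rho(|\theta_j'|;M')-\rho(|\theta_j|;M')\}.
\]
Since $M\mapsto M\rho(t;M)$ is nondecreasing,
\[
0\le\Delta-(M'-M)=\sum_j\{\rho(|\theta_j|;M)-\rho(|\theta_j|;M')\}\le M\Big(1-\frac M{M'}\Big)\le M'-M .
\]
Thus
\begin{equation}\label{increment}
\Delta/2\le R(\theta')-R(\theta)\le\Delta .
\end{equation}
Because $V\le n$ implies $R\le n^2$, conditions (a) and (b) follow from (\ref{lower}), (\ref{upper}) and (\ref{increment}). Condition (d) follows from $R(\theta)\le\sum_j\rho(|\theta_j|;0)$ and $R(\theta)\{1+R(\theta)\}\ge c\|\theta\|_1$.

For (c), let the common support have size $k\ge1$. Let $\theta''$ be the coordinatewise maximum of $|\theta|$ and $|\theta'|$, and put $M''=R(\theta'')$. Then $M''\ge2^{-i-3}k$: this follows from (\ref{lower}) if $M''\le n^2$, and from $k\le n$ otherwise. Therefore
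\[
\frac{\sqrt k}{1+M''/N_l^2}\le\frac{N_l\sqrt k}{2\sqrt{M''}}\le2^iN_l ,
\]
and the sparsity has dropped out. Apply (\ref{increment}) to the pairs $(\theta,\theta'')$ and $(\theta',\theta'')$, and then use the Cauchy--Schwarz inequality and (\ref{slope}). The Lipschitz constant in (c) is at most
\[
\lambda_n2^i\sum_lN_lf_l'(b/4)\le48a\,2^{-i}\tau^2w_n=48a\,2^{-i}n^{-1/2}.
\]

\step{Step 4: Smoothness in the Separable Case.}
Under (\ref{smoothness}), we may enlarge $H$ and add a small positive multiple of $t^{1/(l+1)}$ when choosing $f_l$, without losing (\ref{block}). Then $\rho=\rho(\cdot\,;0)$ satisfies $t\rho'(t)\ge c_lt^{1/(l+1)}$ for every $l$. Replace $\rho$ by
\[
\tilde\rho(t)=\int_1^2\rho(tv)\chi(v)\,dv,
\]
where $\chi$ is a smooth probability density with compact support in $(1,2)$. This function is concave and $C^\infty$ on $(0,\infty)$, with $\rho\le\tilde\rho\le2\rho$ and $\rho'(2t)\le\tilde\rho'(t)\le2\rho'(t)$. So (a)--(d) persist.

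The function $r(u)=\tilde\rho(e^u)$ is a mollification of $\rho(e^u)$, so each of its derivatives is bounded on $u\le0$. On this half-line, $r'(u)\ge c_\epsilon e^{\epsilon u}$ for every $\epsilon>0$. Hence $\varphi=\tilde\rho^{-1}$ satisfies, for each $k\ge1$,
\[
\varphi^{(k)}(r(u))=\Big(\frac1{r'(u)}\frac d{du}\Big)^ke^u=O\big(e^ur'(u)^{-(2k-1)}\big)\to0\qquad(u\to-\infty).
\]
Its odd extension is therefore $C^\infty$, with all derivatives zero at the origin.
\end{proof}

\section{The integral test for oracle equivalence}

\begin{theorem}[Integral test]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $B\tau_n\le b_n\to0$. Consider case (S) or case (C), with $w$ defined by (\ref{w}).
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] {\em [Impossibility:]} Suppose $\int_0^1w(t)\,dt<\infty$. For every fixed map and tuning rule allowed in that case, every stable estimator satisfies
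\[
\liminf_{n\to\infty}q_n(A)=0\qquad\text{for every }A<\infty .
\]
\item[(ii)] {\em [Attainment:]} Suppose $\int_0^1w(t)\,dt=\infty$. For some fixed map allowed in that case and some deterministic $\lambda_n=o(n^{-1/2})$, every global minimizer is oracle equivalent. In case (S), the map can be taken $C^\infty$ if (\ref{smoothness}) holds.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) combines Lemmas \ref{sufficient} and \ref{construction}. For (i), suppose $\liminf q_n(A)>0$. If $t$ is small, every $n$ with $b_n\le t/2$ is large enough for Lemma \ref{growth}, and $\tau_n\le t$. Thus $\rho(2t)\le\rho(t)(1+Ctw_n)$. Taking the infimum over these $n$ gives
\[
\rho(2t)\le\rho(t)\{1+Ct\,w(t/2)\}.
\]
Since $w$ is nonincreasing, $\sum_{k\ge0}2^{-k}w(2^{-k-1})\le4\int_0^1w<\infty$. Multiplying the inequalities over $t=2^{-k}$ shows that $\rho(2^{-k})$ stays bounded away from zero. This contradicts the continuity of $\rho$ at $0$.
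\end{proof}

\begin{remark}[Scope of the lower bound]
The proof of (i) uses only that $R(te_j)=\rho(t)$ for one nondecreasing function with $\rho(0+)=\rho(0)=0$, together with separability in case (S). It therefore covers all penalties of this form, including those induced by Hadamard parameterizations with weight decay. Case (C) uses only $\theta^*=0$ and one-sparse signals. There, by Assumption \ref{A2}, convergence of the integral rules out even uniform support recovery combined with uniform $\sqrt n$-consistency.
\end{remark}

In the following corollaries, Assumptions \ref{A1} and \ref{A2} are in force and $b_n\ge B\tau_n$ for large $n$. We call oracle equivalence {\em attainable} if it holds for the global minimizers under some fixed map and tuning rule allowed in the case considered.

\begin{corollary}[Series form]\label{series}
Let $s_n$, $\log p_n$ and $b_n$ be regularly varying, the last with negative index. Oracle equivalence is attainable if and only if
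\[
\sum_n\frac{b_n}{\sqrt{n\bar s_n}\,\log p_n}=\infty .
\]
In case (S) it is then attained by a $C^\infty$ map. For $b_n=B\tau_n$ the condition reads
\[
\sum_n\frac1{n\sqrt{s_n\log p_n}}=\infty\ \text{ in case (S)},\qquad
\sum_n\frac1{n\sqrt{\log p_n}}=\infty\ \text{ in case (C)}.
\]
\end{corollary}

\begin{proof}
The series is $\sum b_nw_n/n$. Let $b_n$ and $w_n$ have indices $-\eta<0$ and $\gamma$. If $\gamma\le0$, the series converges. So does the integral, because $\int_{b_{2n}}^{b_n}w\le b_nw_{2n}$ is summable over $n=2^k$.

If $\gamma>0$, both sequences are asymptotic to monotone ones \cite[Theorem 1.5.3]{BGT}. Hence $w(b_n)\asymp w_n$ and
\[
\int_{b_{2n}}^{b_n}w\asymp b_nw_n\asymp\sum_{n\le k<2n}b_kw_k/k .
\]
So the series and the integral diverge together. Divergence forces $\gamma\ge\eta$, which gives (\ref{smoothness}).
\end{proof}

\begin{corollary}[Signals of constant size]
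Let $b_n=b\in(0,1/8]$ be constant. Oracle equivalence is attainable if and only if $\bar s_n(\log p_n)^2=o(n)$.
\end{corollary}

\begin{proof}
The condition says that $w_n\to\infty$. Lemma \ref{growth} with $t=1/4$ gives $w_n\ge c/\rho(\tau_n)\to\infty$. Conversely, apply Theorem \ref{main}(ii) at the level $\max(1/w_n,B\tau_n)\to0$, for which $w(t)\ge1/t$.
\end{proof}

The RePS map of \cite{Nis}, with constants $\nu,\sigma>0$, is
\[
\phi(\beta)_j=\beta_j\big(1-e^{-\nu|\beta_j|^3/M(\beta)}\big),\qquad M(\beta)=\sigma\log\sum_{l=1}^pe^{\beta_l^2/\sigma}.
\]
It depends on $p$ through $M$, so it is not fixed in our sense. Lemma \ref{growth} nevertheless applies to it.

\begin{corollary}[Maps of finite order, and RePS]
Suppose a stable estimator is oracle equivalent.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] If $b_n\to0$ and the map is fixed and separable, with $\varphi(x)\sim cx^k$ as $x\downarrow0$ for some $k\ge1$, then $(b_n/\tau_n)^{1-1/k}\gtrsim\sqrt{s_n\log p_n}$. In particular, no real-analytic $\varphi$ attains $b_n=O(\tau_n)$.
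\item[(ii)] If the map is RePS, $\lambda$ is deterministic and $b_n\le1/8$, then $b_n\gtrsim(\log p_n)^{7/6}/\sqrt n$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $\rho(t)\sim(t/c)^{1/k}$. Taking $t=2b$ in (\ref{growth bound}) gives
\[
(b/\tau)^{1/k}\le Cbw_n=\frac{C\,b/\tau}{\sqrt{\bar s\log p}} .
\]
For (ii), let $\beta=xe_j$ with $x>0$. Then $x\,dM/dx\le2x^2\le2M$, so $\phi(\beta)_j$ increases in $x$. Uniformly for $x\le C(\log p)^{1/4}$, we have $M\sim\sigma\log p$ and $x^3/M\to0$. Hence $\rho_n(t)\sim(t\sigma\nu^{-1}\log p)^{1/4}$ uniformly on $(0,1]$. The same inequality therefore holds with $k=4$ and $\bar s=1$.
\end{proof}

\begin{example}[An explicit smooth map]
Let $s\log p=o(\log^2n)$ and $b=B\tau$. Take $\varphi(x)=xe^{-1/|x|}$, which is $C^\infty$ and convex on $[0,\infty)$. Its profile $\rho$ is concave, with $\rho(t)\ge t$, $t\rho'(t)\le\rho(t)^2$, and $\rho(t)\sim1/\log(1/t)$ as $t\downarrow0$. Put
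\[
\lambda=a\tau^2/\rho(n^{-2})\sim2a(\log p)(\log n)/n .
\]
Conditions (a) and (b) of Lemma \ref{sufficient} follow from concavity and $\rho(\tau)/\rho(n^{-2})\to4$, and (d) is immediate. For (c),
\[
\sqrt s\,\lambda\rho'(b/4)=O(\sqrt s\,\tau/\log n)=o(n^{-1/2}).
\]
Under Assumption \ref{A1}, this one map thus attains the optimal signal order for all bounded sparsities and all polynomial dimensions.
\end{example}

\section{Applications}\label{applications}

\subsection{High-dimensional linear regression model}
Let $y=X\theta^*+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\varsigma^2I_n)$ and $\varsigma>0$ fixed. Put $\ell(\theta)=\|y-X\theta\|_2^2/(2n)$. Assume that all $m\times m$ principal submatrices of $Q=X^\top X/n$ have eigenvalues in $[c,C]$, for some $m\le n$ with $m/(s\log n)\to\infty$. A standard Gaussian design has this property with probability tending to one if $s\log n\log p=o(n)$. We write $\Pi_T$ for the projection onto the span of the columns indexed by $T$.

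{\em Conditions (i) and (iii):} These follow from the eigenvalue bounds.

{\em Condition (ii) and Assumption \ref{A2}:} We have $z_\cS-\theta_\cS^*\sim\mathcal N(0,\varsigma^2Q_{\cS\cS}^{-1}/n)$, which gives Assumption \ref{A2}. The scores $\partial_j\ell(z)=-X_j^\top(I-\Pi_\cS)\varepsilon/n$ are Gaussian with variances $O(1/n)$. Union bounds give the two upper bounds in (ii). For distinct $j,k\notin\cS$, the difference of their scores has variance at least $2c\varsigma^2/n$. Sudakov's inequality bounds the mean of $\max_{j\notin\cS}\{-\partial_j\ell(z)\}$ below by a multiple of $\tau$. By Gaussian concentration, its fluctuations are $O_{\UP}(n^{-1/2})=o_{\UP}(\tau)$.

{\em Condition (iv):} With $T=\cS\cup\operatorname{supp}\theta$,
\[
\ell(\theta)\ge\ell(\theta^*)-\|\Pi_T\varepsilon\|_2^2/(2n)\ge\ell(z)-\|\Pi_T\varepsilon\|_2^2/(2n).
\]
Now use $\UP(\chi_k^2\ge8k\log p)\le p^{-2k}$ and a union bound over $T$. Finally, $\ell(0)\le Cs+O_{\UP}(1)$ and $s=o(n)$.

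\begin{example}[Thresholds]\label{ex poly}
Corollary \ref{series} gives the following in this model.
\begin{itemize}\setlength{\itemsep}{0pt}
\item Let $s$ be constant and $\log p\sim(\log n)^\gamma$, $\gamma>1$. The level $B\tau$ is attainable, in either case, exactly when $\gamma\le2$.
\item Let $p=n^2$ and $s\sim\log n\,(\log\log n)^\gamma$. Separable maps attain $B\tau$ exactly when $\gamma\le2$.
\item Let $p=n^2$ and $s\sim n^\gamma$, $0<\gamma<1$. Separable maps attain $b=\sqrt{s/n}$, but not $b=\sqrt{s/n}\,(\log n)^{-\eta}$ for any $\eta>0$. A coupled map (\ref{coupled}) attains $b=B\sqrt{(2\log n)/n}$.
\end{itemize}
\end{example}

\subsection{High-dimensional Cox proportional hazards model}
Let the covariates $x_{ij}$ be independent uniform signs. Subjects are i.i.d., with cumulative hazard $e^{x_i^\top\theta^*}\Lambda_0(t)$ for a fixed continuous $\Lambda_0$. Censoring times have a fixed law and are independent of the covariates and survival times. They exceed some $t_0$ with positive probability, where $0<\Lambda_0(t_0)<\infty$. Assume that $s$ is bounded and $\tau\log^2n\to0$. Put $m=\lceil\log^2n\rceil$, so that $m\tau\to0$. With observed times $T_i$ and failure indicators $D_i$,
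\[
\ell(\theta)=-\frac1n\sum_iD_i\log\pi_i(T_i;\theta),\qquad
\pi_i(t;\theta)=\frac{1\{T_i\ge t\}e^{x_i^\top\theta}}{\sum_l1\{T_l\ge t\}e^{x_l^\top\theta}} .
\]
We use the basic property of partial likelihood \cite{Cox}: given the past and the time $t$ of a failure, the failing subject has law $\pi(t;\theta^*)$. The statements below hold with probability tending to one, uniformly in $\theta^*$.

{\em Condition (i):} The Hessian is $n^{-1}$ times a sum of at most $n$ covariance matrices of sign vectors. Its entries are bounded by $1$, and $s$ is bounded.

{\em Curvature and Assumption \ref{A2}:} At least $cn$ failures are observed by $t_0$, and at least $cn$ subjects have $T_l>t_0$. If $\|\theta\|_1\le s+2$, every subject at risk has weight at least $c/n$. Hence, for $m$-sparse $h$,
\begin{equation}\label{cox curvature}
h^\top\nabla^2\ell(\theta)h\ge c\min_{v\in\RR}\frac1n\sum_{l:T_l>t_0}(x_l^\top h-v)^2\ge c'\|h\|_2^2 .
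\end{equation}
For the last step, the quadratic form in $(h,v)$ has mean at least $c(\|h\|_2^2+v^2)$, since $\UP(T_l>t_0\mid x_l)\ge c$. By Hoeffding's inequality, all its coefficients are within $C\tau$ of their means, and $m\tau\to0$.

The vector $n\nabla_\cS\ell(\theta^*)$ is a sum of at most $n$ bounded martingale differences. By (\ref{cox curvature}) and convexity, $z$ exists uniquely and $\|z-\theta^*\|_2=O_{\UP}(n^{-1/2})$. In particular, $\|z\|_1\le s+1$ and $\|z-\theta^*\|_\infty\le\tau$.

{\em Condition (ii):} Write
\[
\partial_j\ell(z)=\frac1n\sum_ix_{ij}g_i,\qquad g_i=-D_i+\sum_lD_l\pi_i(T_l;z).
\]
The vector $g$ is independent of the inactive columns, and we condition on it. For the subject with the $k$th largest time, $|g_i|\le1+C\sum_{r=k}^n1/r$. Hence $\|g\|_2^2\le Cn$, and Hoeffding's inequality gives $\|\nabla\ell(z)\|_\infty\le K\tau$.

For a small constant $\epsilon$, the first $\lceil\epsilon n\rceil$ failing subjects have $g_i\le-1/2$. Split all subjects into $k=\lfloor(\log p)/5\rfloor$ groups, each containing at least $\epsilon n/(2k)$ of these. By symmetry and the Paley--Zygmund inequality, each group sum of $x_{ij}g_i$ is at most $-c\sqrt{n/k}$ with probability at least $3/32$. Thus $\partial_j\ell(z)\le-\kappa\tau$ with probability at least $(3/32)^k\ge p^{-1/2}$. These events are independent over $j\notin\cS$, so one of them occurs.

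{\em Condition (iii):} For $\|h\|_1\le1$ the inequality follows from (\ref{cox curvature}). For $m$-sparse $h$ with $\|h\|_1=1$, it gives
\[
\ell(z+h)-\ell(z)\ge\kappa/m-K\tau>m\tau^2 .
\]
By convexity, no $m$-sparse $h$ with $\|h\|_1>1$ lies in the sublevel set of (iii).

{\em Condition (iv):} Clearly $\ell(0)\le\log n$. For each $\theta$, the ratio $\exp\{n\ell(\theta^*)-n\ell(\theta)\}$ is a product of factors with conditional mean one, so it has mean one. At most $p^{8k}$ points of $n^{-1}\mathbb Z^p$ have $\|\theta\|_0=k$ and $\|\theta\|_1\le n^5$. By Markov's inequality and a union bound, all such points, for all $k\ge0$, satisfy
\[
\ell(\theta)\ge\ell(\theta^*)-(9k+1)\tau^2 .
\]
Rounding a general $\theta$ toward zero onto this grid changes $\ell$ by at most $2\|\theta\|_0/n$. Since $\ell(\theta^*)\ge\ell(z)$, condition (iv) follows.

Theorem \ref{main} and its corollaries therefore apply to both models.

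\section{Concluding remarks}
Keeping the map fixed has a statistical cost, and the integral test identifies it. With bounded sparsity and polynomial dimension, one $C^\infty$ map attains the optimal signal order. When the integral converges, no change of fixed map within the class repairs the estimator, whereas a penalty of varying shape still succeeds (Remark \ref{varying}).

The lower bounds concern stable points and uniform guarantees. They do not cover arbitrary local minimizers. As \cite{Nis} observes, a vanishing Jacobian makes the minimizer on the true support a KKT point for every $\lambda>0$, and finding that point is then the task of the initial estimator. The upper bounds concern global minimizers, and we do not address their computation. Two questions remain open here: whether the coupled map, which we have shown only to be a homeomorphism, can be made smooth, and what coupled maps can achieve with a data-driven $\lambda$.

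\end{document}
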